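# When selection can replace a common cause: a sharp threshold for NoisyOR selection nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** A pattern that is interesting with respect to a Bayesian network can sometimes be explained by selection bias, modeled as a NoisyOR node whose value is fixed as evidence. We ask whether such nodes can take the place of a hidden common cause. The data come from a cause that raises the rates of $m$ conditionally independent binary symptoms. The competing network has independent symptoms and any number of selection nodes, triggered by the presence of symptoms. We assume that the rates are bounded away from 0 and 1, and that the effects and the probabilities of the levels of the cause are bounded away from 0. For large $m$, the answer is then decided by the sign of an explicit score, averaged over the symptoms. If the average is at most zero, $O(m)$ nodes with boundedly many parents bring the interestingness of every attribute set below any fixed threshold. For small thresholds, linearly many nodes are necessary. If the average is at least a positive constant, an attribute set of bounded size stays interesting however many nodes are used.

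## 1 Introduction

Jaroszewicz et al. (2009) call a set of attributes interesting when its distribution in the data differs from the one predicted by a background network. The user revises the network until such sets disappear. Most revisions add edges, but one revision in their Borreliosis case study is of another kind. The network predicted too many patients without symptoms, because such people are seldom tested. The remedy was a NoisyOR node *Tested?*, with the symptoms as parents and its value fixed to *Yes*.

The revised model has two sources of dependence between symptoms: the disease and the selection. It is natural to ask whether the first is still needed. *Could a user who keeps adding Tested? nodes dispense with the disease, and be left with no interesting attribute set?*

The expected answer is no. A disease makes its symptoms positively correlated, while evidence on a NoisyOR node makes its parents explain each other away. With any number of such nodes, two symptoms are never positively correlated given all the others.

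We show that the answer depends on the strength of the cause, and we determine the boundary. Suppose that the disease raises the rate of each of many symptoms from 0.30 to 0.45. Then selection alone reproduces the probabilities of all itemsets, of all lengths, to any fixed accuracy. If the rate goes from 0.30 to 0.60, it cannot. In general each symptom receives a score, computed from its lowest and highest rates, and the sign of the average score decides. The prevalence of the disease plays no role.

The results are asymptotic in the number of symptoms and assume the regularity stated in Definition 1. In particular, the cause must affect every attribute. We also show that if a fixed fraction of the attributes is unaffected, selection can replace a cause of any strength.

Section 2 reviews related work and Sect. 3 fixes notation. The criterion is stated in Sect. 4. Section 5 describes the construction, Sect. 6 its unavoidable costs, and Sect. 7 an example. Conclusions follow in Sect. 8, and the longer proofs are in two appendices.

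## 2 Previous work

### 2.1 Selection and hidden causes

That selection creates dependence was observed by Berkson (1946). Wellman and Henrion (1993) characterize when evidence on a common effect makes its causes negatively dependent, and NoisyOR satisfies their condition. A cause that raises all its effects instead produces strong forms of positive dependence (Holland and Rosenbaum 1986). These facts do not settle our question, because negative dependence given all other variables need not survive marginalization (see Pemantle 2000), and interestingness is defined on marginals.

The closest work we know is that of Kruis and Maris (2016), who show that an Ising model can be written both as a common cause model and as a selection model. Their selection mechanism is fitted to the target distribution. With such freedom our question is trivial. If $P$ is one of the cause models below and $Q$ is the product distribution with its lowest rates, then $P/Q$ is increasing, so a single node with a general monotone table reproduces $P$ exactly. The threshold arises from the NoisyOR form.

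Spirtes et al. (1999) study causal discovery under both hidden causes and selection. Hyttinen et al. (2011) study NoisyOR models with hidden confounders. We have not found an earlier criterion for when NoisyOR selection can imitate a hidden cause.

### 2.2 Increasing events and coexisting phases

Every increasing event is a conjunction of OR gates, so our networks include all product distributions conditioned on an increasing event. The number of ones under such a distribution need not be unimodal (Alavi et al. 1987).

The two costs that make up our score are classical bounds on the negative log-probability of a single increasing event. One is the relative entropy bound. The other is the biased edge-isoperimetric inequality (see Kahn and Kalai 2007), combined with the formula of Russo (1981). We show that comparing the two costs gives the exact threshold for imitating a mixture, and that noise in the gates does not move this threshold.

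The construction combines random coding with a variant of the model of Widom and Rowlinson (1970). We analyze it by a Peierls argument on an expander, an approach used by Jenssen et al. (2020). The impossibility proof uses the entropy inequality of Han (1978).

## 3 Definitions and notation

There are $m$ binary attributes. A record is a vector $x\in\{0,1\}^m$, where $x_i=1$ means that symptom $i$ is present. An *itemset* is an event that fixes the values of some attributes. For distributions $P$ and $\mu$, let

$$\mathcal I_k(P,\mu)=\max_E|P(E)-\mu(E)|,$$

where $E$ ranges over itemsets on at most $k$ attributes. This is the largest interestingness of an attribute set of size at most $k$, for data distributed as $P$ and a model $\mu$. Thus $\mathcal I_m$ covers all attribute sets.

Logarithms are natural, $H$ is entropy, and $h$ is the binary entropy function. A *mixture* is a distribution $P=\sum_{\ell=1}^L\pi_\ell P_\ell$, where under $P_\ell$ the attributes are independent with rates $u_i^\ell=P_\ell(x_i=1)$. The index $\ell$ is the level of the hidden cause.

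**Definition 1** A mixture with $L\ge2$ is a *$\gamma$-regular cause model* if all $\pi_\ell\ge\gamma$, all rates lie in $[\gamma,1-\gamma]$, and $u_i^{\ell+1}\ge u_i^\ell+\gamma$ for all $i$ and $\ell<L$. We write $a_i=u_i^1$ and $b_i=u_i^L$.

**Definition 2** A *selection network* consists of independent attributes with prior rates $q_i$ and joint distribution $Q$, together with $t$ NoisyOR nodes. Node $j$ takes the value *Yes* with probability

$$s_j(x)=1-(1-\lambda_j)\prod_{i:\,x_i=1}(1-p_{ji}),$$

where the leak $\lambda_j$ and the links $p_{ji}$ lie in $[0,1]$. Its parents are the attributes with $p_{ji}>0$. All nodes are fixed to *Yes*, and this evidence must have positive probability. The network defines the distribution

$$\mu(x)\propto Q(x)\prod_{j=1}^t s_j(x).$$

We will use two elementary facts. First, take a configuration $y$ of some set of attributes, and a node with links equal to 1 from the zeros of $y$ and with leak $\lambda$. It multiplies the weight of each configuration $x\le y$ by $\lambda$ and leaves all others unchanged. We call it the *node below $y$*. An increasing event on $r$ attributes is therefore imposed by at most $2^r$ nodes, one without leak below each excluded configuration.

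Second, suppose the rates of a mixture change by at most $\sigma$ and stay in $[\gamma,1-\gamma]$. The probability of an itemset on $r$ attributes then changes by at most

$$\sigma r(1-\gamma)^{r-1}\le\sigma/\gamma. \tag{1}$$

## 4 A criterion for replacing a cause by selection

Selection can raise a rate from $q$ to $u$ by discarding part of the population. We measure the cost of doing so by the negative log-probability of being selected, per attribute. The cheapest way is to demand many symptoms, no matter which. An expensive way is to demand that a designated fraction $(u-q)/(1-q)$ of the symptoms all be present. The two costs are

$$\mathrm{kl}(u,q)=u\ln\frac uq+(1-u)\ln\frac{1-u}{1-q},\qquad \mathrm{fc}(u,q)=\frac{u-q}{1-q}\ln\frac1q .$$

Both increase in $u$ on $[q,1]$. On this interval $\mathrm{kl}\le\mathrm{fc}$, since the first is convex, the second is linear, and they agree at the endpoints.

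To imitate a cause, the selected population must contain a low-rate group and a high-rate group of comparable sizes. Their costs must therefore agree. This suggests that the cheap way of reaching the high rate must cost no more than the expensive way of reaching the low rate.

**Definition 3** The *score* of a pair $0<a<b<1$ and the score of a cause model are

$$\mathrm{sc}(a,b)=\min_{0<q\le a}\big[\mathrm{kl}(b,q)-\mathrm{fc}(a,q)\big],\qquad \mathrm{sc}(P)=\frac1m\sum_{i=1}^m\mathrm{sc}(a_i,b_i).$$

**Lemma 1** *Let $\kappa=(b-a)/(1-a)$ and $\psi(r)=h(r)+\kappa r\ln\frac r{1-r}$.*

1. *The minimum is attained at $q=\min(a,q^*)$, where $q^*$ is the unique solution of $q\ln(1/q)/(1-q)=\kappa$. The minimizer and the score are continuous in $(a,b)$.*
2. *If a random variable $r$ takes finitely many values in $(0,1)$ and has mean $1-a$, then $\mathbb E\,\psi(r)-h(b)\ge\mathrm{sc}(a,b)$.*

*Proof* Put $\theta=\ln\frac r{1-r}$ and $q=1-r$, and define

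$$g(\theta)=\psi(r)/r=(1+e^{-\theta})\ln(1+e^\theta)-(1-\kappa)\theta .$$

Expanding both sides shows that

$$\mathrm{kl}(b,q)-\mathrm{fc}(a,q)=(1-a)\,g(\theta)-h(b). \tag{2}$$

The derivative $g'(\theta)=\kappa-e^{-\theta}\ln(1+e^\theta)=\kappa-q\ln(1/q)/(1-q)$ increases strictly from $\kappa-1$ to $\kappa$. So $g$ is convex, and part 1 follows.

For part 2, let $\tilde{\mathbb E}$ denote expectation after reweighting by $r/(1-a)$, and let $\bar\theta=\tilde{\mathbb E}\theta$. Jensen's inequality gives

$$\mathbb E\,\psi(r)=(1-a)\,\tilde{\mathbb E}g(\theta)\ge(1-a)\,g(\bar\theta),\qquad e^{-\bar\theta}\le\tilde{\mathbb E}e^{-\theta}=\frac a{1-a}.$$

The second inequality says that the value of $q$ corresponding to $\bar\theta$ is at most $a$. Now apply Eq. 2. ∎

The next two theorems are our main results.

**Theorem 1** *For all $\gamma,\varepsilon\in(0,1)$ there is an $M$ with the following property. Let $P$ be a $\gamma$-regular cause model on $m\ge M$ attributes with $\mathrm{sc}(P)\le\gamma\varepsilon/4$. Then some selection network with at most $Mm$ selection nodes, each having at most $M$ parents, satisfies $\mathcal I_m(P,\mu)\le\varepsilon$.*

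**Theorem 2** *For all $\gamma,\delta>0$ there are $k$, $M$ and $\varepsilon>0$ with the following property. Let $P$ be a $\gamma$-regular cause model on $m\ge M$ attributes with $\mathrm{sc}(P)\ge\delta$. Then every selection network satisfies $\mathcal I_k(P,\mu)\ge\varepsilon$.*

**Corollary 1** *Fix $\gamma$, and let $P^{(m)}$ be $\gamma$-regular cause models on $m$ attributes whose scores converge to $s$. Then $\inf_\mu\mathcal I_m(P^{(m)},\mu)\to0$ if and only if $s\le0$. The infimum is over all selection networks.*

Theorem 2, proved in Appendix B, places no restriction on the priors, the leaks, the links, or the number of nodes. In particular it covers every deterministic monotone admission rule applied to independent symptoms.

## 5 Building the selection network

The construction does not need the levels to be ordered, so we state it for general mixtures.

**Proposition 1** *For all $\gamma,\varepsilon\in(0,1)$ there is an $M$ with the following property. Let $P$ be a mixture on $m\ge M$ attributes with all $\pi_\ell\ge\gamma$. Suppose that there are priors with $\gamma\le q_i\le u_i^\ell\le1-\gamma$ for all $i,\ell$, and*

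$$\max_\ell\sum_i\mathrm{kl}(u_i^\ell,q_i)+\gamma m\le\min_\ell\sum_i\mathrm{fc}(u_i^\ell,q_i). \tag{3}$$

*Then the conclusion of Theorem 1 holds for $P$.*

The proof, in Appendix A, divides the attributes into blocks of constant size. In each block it finds nearly disjoint increasing events of nearly equal probability, one imitating each level. Neighboring blocks of an expander are then required to share a level. This requirement is an increasing event, and it makes nearly all blocks agree. Finally, leaks adjust the probabilities of the levels.

*Proof of Theorem 1* Let $q_i$ attain $\mathrm{sc}(a_i,b_i)$. By Lemma 1, the $q_i$ are bounded below in terms of $\gamma$. Raise every $a_i$ by $\sigma=\gamma\varepsilon/2$. The levels remain ordered, and by Eq. 1 itemset probabilities change by at most $\varepsilon/2$.

The maximum in Eq. 3 is attained at the highest level and the minimum at the lowest. Each $\mathrm{fc}(a_i,q_i)$ has increased by at least $\sigma$, so the difference between the two sums is at least $(\sigma-\mathrm{sc}(P))m\ge\sigma m/2$. Apply Proposition 1 with accuracy $\varepsilon/2$ and a smaller value of $\gamma$. ∎

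Definition 1 requires the cause to affect every attribute. Theorem 2 fails without a condition of this kind.

**Theorem 3** *For all $\gamma,\varepsilon\in(0,1)$ there is an $M$ with the following property. Let $P$ be a mixture on $m\ge M$ attributes with weights at least $\gamma$ and rates in $[\gamma,1-\gamma]$. If at least $\gamma m$ attributes have the same rate at all levels, then the conclusion of Theorem 1 holds for $P$.*

*Proof* Call these attributes neutral. Give them a small prior $q$, and give the others prior $\gamma$. The sums $\sum_i\mathrm{fc}(u_i^\ell,q_i)$ differ between levels by at most $m\ln(1/\gamma)$. They can therefore be made equal by raising the neutral rates of each level by at most $\ln(1/\gamma)/(\gamma\ln(1/q))$. For small $q$, the rates stay in $[\gamma/2,1-\gamma/2]$, and by Eq. 1 itemset probabilities change by at most $\varepsilon/2$.

On that interval $\mathrm{fc}(u,q)-\mathrm{kl}(u,q)\to h(u)$ uniformly as $q\to0$. For the other attributes the difference is nonnegative. Hence, for small $q$, the common sum of the $\mathrm{fc}$ terms exceeds every sum of $\mathrm{kl}$ terms by at least $\gamma m\,h(\gamma/2)/2$. Proposition 1 applies with accuracy $\varepsilon/2$ and a smaller value of $\gamma$. ∎

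## 6 The cost of the replacement

The number of nodes in Theorem 1 has the optimal order in $m$.

**Theorem 4** *For every $\gamma>0$ there are $k$, $M$ and $\varepsilon>0$ with the following property. If $P$ is a $\gamma$-regular cause model on $m\ge M$ attributes, then every selection network with $\mathcal I_k(P,\mu)<\varepsilon$ has at least $\gamma^2m/2$ selection nodes.*

The proof is in Appendix B.

The selection must also be severe. Under $P$, any two attributes have covariance at least $\gamma^4$. If $\mathcal I_2(P,\mu)$ is small enough in terms of $\gamma$, the average of the $x_i$ therefore has variance at least $\gamma^4/2$ under $\mu$. It then deviates from its prior mean by a constant with constant probability. Under $Q$ such a deviation has probability $e^{-\Omega(m)}$, by Hoeffding's inequality. Since $\mu\le Q/\Pr[\text{evidence}]$, the evidence has probability $e^{-\Omega(m)}$.

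## 7 An illustrative example

Suppose that all symptoms have rate $a$ without the disease and rate $b$ with it. By Lemma 1, the boundary $\mathrm{sc}(a,b)=0$ is described, in terms of the optimal prior $q$, by

$$\frac{b-a}{1-a}=\frac{q\ln(1/q)}{1-q},\qquad \mathrm{kl}(b,q)=\mathrm{fc}(a,q).$$

Table 1 lists four solutions.

**Table 1** Points on the boundary, rounded to two decimals

| Prior $q$ | Rate $a$ without the disease | Largest replaceable rate $b$ |
|---|---|---|
| 0.03 | 0.08 | 0.18 |
| 0.10 | 0.26 | 0.45 |
| 0.20 | 0.47 | 0.69 |
| 0.30 | 0.66 | 0.83 |

For the cases mentioned in Sect. 1, $\mathrm{sc}(0.30,0.45)\approx-0.11$ and $\mathrm{sc}(0.30,0.60)\approx0.18$. Since scores are averaged, weak symptoms can compensate for strong ones. A disease with many symptoms of these two kinds is replaceable until the strong ones make up about 38% of the total.

## 8 Conclusions

For regular cause models with many symptoms, we determined when NoisyOR selection nodes can take the place of the hidden cause. Below the threshold, a network with no disease and no edges between symptoms leaves nothing interesting to report. Above it, a search over attribute sets of bounded size refutes every such network.

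The imitation concerns itemset probabilities, which are what the discovery framework inspects. We do not claim closeness in total variation or in likelihood. The constants in the proofs are very large, and useful bounds for a few dozen symptoms remain to be found. For mixtures with unordered levels we have only the sufficient conditions of Sect. 5.

## Appendix A: Proof of Proposition 1

Choose $k$ with $(1-\gamma)^k\le\varepsilon/2$. It suffices to achieve $\mathcal I_k\le\varepsilon/2$. Indeed, any longer itemset then has probability at most $\varepsilon/2$ under $P$ and at most $\varepsilon$ under $\mu$.

Note that $L\le1/\gamma$. Constants in $O(\cdot)$ depend only on $\gamma$ and $k$.

### A.1 Imitating the levels within a block

Let $B$ be a large constant and $n=\lfloor m/B\rfloor$. We partition the attributes into $n$ blocks of size at most $2B$ so that in every block

$$\max_\ell\sum_i\mathrm{kl}(u_i^\ell,q_i)+\gamma B/2\le\min_\ell\sum_i\mathrm{fc}(u_i^\ell,q_i). \tag{4}$$

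To do so, classify attributes by the $L^2$ bounded numbers $\mathrm{fc}(u_i^\ell,q_i)-\mathrm{kl}(u_i^{\ell'},q_i)$, rounded down to multiples of $\gamma/4$. There are $O(1)$ classes. List the attributes class by class and deal them cyclically to the blocks. Every block receives its proportional share of each class to within one attribute. By Eq. 3, each of its $L^2$ sums is at least $3\gamma B/4-O(1)$, which gives Eq. 4 for large $B$.

In the next lemma, $Q$ and $P_\ell$ refer to a single block.

**Lemma 2** *For large $B$ there are increasing events $U_1,\dots,U_L$ in the block with the following property. Let $\Lambda(x)=\{\ell:x\in U_\ell\}$ and $V_\ell=\{x:\Lambda(x)=\{\ell\}\}$. For some $R$ and some $\eta=O(1/B)$,*

$$\big|e^RQ(V_\ell\cap E)-P_\ell(E)\big|\le\eta,\qquad e^RQ(|\Lambda|\ge2)\le\eta$$

*for all $\ell$ and all itemsets $E$ on at most $k$ attributes of the block, including the one that fixes nothing.*

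*Proof* By Eq. 4 we can choose $R$ at least $\gamma B/4$ above every sum of $\mathrm{kl}$ terms and at least $\gamma B/4$ below every sum of $\mathrm{fc}$ terms.

Let $\nu_\ell$ be the product distribution with rates $(u_i^\ell-q_i)/(1-q_i)$, and let $C_y=\{x:x\ge y\}$. Drawing $y$ from $\nu_\ell$ and then $x$ from $Q(\cdot\mid C_y)$ produces $P_\ell$.

Call $y$ *light* if $Q(C_y)\le e^{-R-\gamma B/8}$. Under $\nu_\ell$, the variable $-\ln Q(C_y)$ has mean $\sum_i\mathrm{fc}(u_i^\ell,q_i)$ and variance $O(B)$. So $y$ is light with probability $1-O(1/B)$.

For each $\ell$ and each light $y$, draw an independent Poisson variable $N_{\ell,y}$ with mean $e^{-R}\nu_\ell(y)/Q(C_y)$. Put

$$N_\ell(x)=\sum_{\text{light }y\le x}N_{\ell,y},\qquad U_\ell=\{x:N_\ell(x)\ge1\}.$$

The event $U_\ell$ is increasing, and $N_\ell(x)$ is Poisson with mean $f_\ell(x)\le e^{-R}P_\ell(x)/Q(x)$.

Consider the quantities

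$$Y_{\ell,E}=e^R\sum_{x\in E}Q(x)N_\ell(x)=e^R\sum_{\text{light }y}N_{\ell,y}\,Q(C_y\cap E).$$

The mean of $Y_{\ell,E}$ is within $O(1/B)$ of $P_\ell(E)$. Its variance is at most $e^R\max_{\text{light }y}Q(C_y)\le e^{-\gamma B/8}$. The number of pairs $(\ell,E)$ is polynomial in $B$. By Chebyshev's inequality, with probability tending to one, all $Y_{\ell,E}$ are within $O(1/B)$ of $P_\ell(E)$.

It remains to control overlaps. Let $N(x)=\sum_\ell N_\ell(x)$ and

$$X=e^R\sum_xQ(x)\,N(x)\,\mathbf 1[N(x)\ge2].$$

A Poisson variable $N$ with mean $f=\sum_\ell f_\ell$ satisfies

$$\mathbb E\big[N\,\mathbf 1[N\ge2]\big]=f(1-e^{-f})\le L^2\sum_\ell f_\ell\min(1,f_\ell).$$

Therefore

$$\mathbb EX\le L^2\sum_\ell\mathbb E_{x\sim P_\ell}\min\Big(1,\;e^{-R}\frac{P_\ell(x)}{Q(x)}\Big)=O(1/B).$$

The last step holds because, under $P_\ell$, the variable $\ln(P_\ell/Q)$ has mean at most $R-\gamma B/4$ and variance $O(B)$.

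By Markov's inequality, some outcome has $X=O(1/B)$ and all $Y_{\ell,E}$ accurate. The difference $N_\ell(x)-\mathbf 1[x\in V_\ell]$ lies in $[0,N(x)]$ and vanishes when $N(x)\le1$. Hence $0\le Y_{\ell,E}-e^RQ(V_\ell\cap E)\le X$. Also $e^RQ(|\Lambda|\ge2)\le X$. ∎

We use the same $\eta\le1/2$ for all blocks. Call $\Lambda(x)$ the *label* of the block. A label is *mixed* if it has at least two elements.

### A.2 Adjusting and linking the blocks

Fix $\rho=\varepsilon/(14k)$ and a vector $\tau\in[-\rho,0]^L$, to be chosen later.

For each $\ell$, add the nodes below all $y\in V_\ell$, with a common leak. If $x\le y\in V_\ell$, then $\Lambda(x)\subseteq\{\ell\}$. So among configurations with a nonempty label, these nodes affect only $V_\ell$. As the leak goes from 1 to 0, the weight of $V_\ell$ falls continuously from $Q(V_\ell)$ to 0. Choose the leak so that this weight is $(1-\eta)e^{-R}e^{\tau_\ell}$.

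This removes at most a fraction $\rho+2\eta$ of the weight of $V_\ell$, so the conditional distribution on $V_\ell$ changes by at most that amount in total variation. Divide all weights in the block by $(1-\eta)e^{-R}$. By Lemma 2, every block now has the following properties.

- The label $\{\ell\}$ has weight $e^{\tau_\ell}$, and the mixed labels have total weight at most $2\eta$, not depending on $\tau$.
- Given the label $\{\ell\}$, every itemset on at most $k$ attributes has probability within $\rho+6\eta$ of its probability under $P_\ell$.

There are absolute constants $d$ and $c>0$ such that, for every large $n$, some graph on $n$ vertices of degree at most $d$ has the following property: every set of $s\le n/2$ vertices contains at least $cs$ vertices with a neighbor outside the set. Random 4-regular graphs are an example (Bollobás 1988).

Place the blocks on such a graph, and require the labels of adjacent blocks to intersect. Each requirement is an increasing event on at most $4B$ attributes. The complete network has at most $n(d\,2^{4B}+L\,2^{2B})$ selection nodes, each with at most $4B$ parents.

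Under the resulting distribution $\mu$, all labels are nonempty. A labeling that satisfies the requirements has probability equal to the product of its weights, divided by a normalizing sum $Z(\tau)$. Given the labeling, the blocks are independent.

### A.3 The blocks agree on a level

Choose $\xi>0$ with

$$\xi\le\min\Big(\frac\rho{L+1},\frac\gamma2\Big),\qquad h(\xi)+\xi\ln(L+1)<\rho(1-\xi). \tag{5}$$

Say that *phase $\ell$* holds if at least $(1-\xi)n$ blocks have label $\{\ell\}$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $\tau$ and $P$.

**Lemma 3** *If $B$ is large enough in terms of $\gamma$ and $\varepsilon$, then:*

1. *Some phase holds with probability $1-o(1)$.*
2. *For each block and each $\ell$, the probability that phase $\ell$ holds and the block's label is not $\{\ell\}$ is at most $\rho/L$.*
3. *If $\tau_\ell=-\rho$ and some coordinate of $\tau$ is 0, then phase $\ell$ has probability $o(1)$.*

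*Proof* For part 1, suppose that $w$ blocks are mixed. All outside neighbors of the set of blocks labeled $\{\ell\}$ are mixed. If this set has size at most $n/2$, its size is therefore at most $dw/c$. At most one such set is larger than $n/2$. Hence some phase holds whenever $w<\xi'n$, where $\xi'=\xi/(1+Ld/c)$.

Labelings with $w\ge\xi'n$ have total weight at most $(L+1)^n(2\eta)^{\xi'n}$, while $Z(\tau)\ge e^{-\rho n}$. For small $\eta$ the ratio is at most $2^{-n}$.

For part 2, consider the blocks not labeled $\{\ell\}$, and let $K$ be the connected component containing the given block. In phase $\ell$ its size $s$ is at most $n/2$. A block of $K$ with an outside neighbor has $\ell$ in its label, so it is mixed. There are at least $cs$ such blocks.

Fix $K$ and the labels outside it. The possible labelings of $K$ have total weight at most $(L+1)^s(2\eta)^{cs}$. Labeling all of $K$ by $\{\ell\}$ is allowed and has weight at least $e^{-\rho s}$. At most $d^{2s}$ connected sets of size $s$ contain the given block. The probability is thus at most

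$$\sum_{s\ge1}\big(d^2(L+1)e^\rho(2\eta)^c\big)^s,$$

which is at most $\rho/L$ for small $\eta$.

In part 3 we have $Z(\tau)\ge1$, and phase $\ell$ has weight at most $e^{nh(\xi)}(L+1)^{\xi n}e^{-\rho(1-\xi)n}$. This tends to zero by Eq. 5. ∎

Fix such a $B$, large enough also that $6\eta\le\rho$.

### A.4 The levels receive the right probabilities

Choose $\tau$ to maximize $\sum_\ell\pi_\ell\tau_\ell-\frac1n\ln Z(\tau)$ over $[-\rho,0]^L$. The derivative in $\tau_\ell$ is $\pi_\ell-\varphi_\ell$, where $\varphi_\ell$ is the expected fraction of blocks labeled $\{\ell\}$. We claim that $\varphi_\ell\le\pi_\ell$ for all $\ell$.

If all coordinates of $\tau$ are negative, optimality gives $\varphi_\ell\ge\pi_\ell$ for all $\ell$. Since $\sum_\ell\varphi_\ell\le1$, equality holds throughout.

Otherwise some coordinate is 0. Where $\tau_\ell>-\rho$, optimality gives $\varphi_\ell\le\pi_\ell$. Where $\tau_\ell=-\rho$, Lemma 3 gives $\varphi_\ell\le\xi+o(1)\le\pi_\ell$. This proves the claim.

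By Lemma 3, $\sum_\ell\varphi_\ell\ge1-\xi-o(1)$, and each $\varphi_\ell$ is within $\xi+o(1)$ of the probability of phase $\ell$. Consequently

$$\sum_\ell|\mu(\text{phase }\ell)-\pi_\ell|\le(L+1)\xi+o(1)\le\rho+o(1).$$

Let $E$ be an itemset on at most $k$ attributes. Let $G_\ell$ be the event that phase $\ell$ holds and all blocks met by $E$ have label $\{\ell\}$. Part 2 of Lemma 3 and the conditional independence of the blocks give

$$\sum_\ell|\mu(G_\ell)-\pi_\ell|\le(k+1)\rho+o(1),\qquad|\mu(E\mid G_\ell)-P_\ell(E)|\le2k\rho .$$

The events $G_\ell$ are disjoint, so

$$|\mu(E)-P(E)|\le2(k+1)\rho+2k\rho+o(1)\le6k\rho+o(1).$$

For large $m$ this is at most $\varepsilon/2$. ∎

## Appendix B: Proofs of Theorems 2 and 4

Both proofs start from a network with $\mathcal I_k(P,\mu)<\varepsilon$. The distribution $\mu$ is continuous in the parameters wherever the evidence has positive probability. We may therefore assume that all priors, leaks and links lie in $(0,1)$.

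Write $z_i=1-x_i$ and $z_S=\prod_{i\in S}z_i$.

### B.1 Two preparatory lemmas

**Lemma 4** *There are real numbers $v_i$ and nonnegative numbers $w_S$ such that*

$$\ln\mu=\mathrm{const}+\sum_iv_iz_i-\sum_{|S|\ge2}w_Sz_S .$$

*Proof* The function $1-s_j=(1-\lambda_j)\prod_i(1-p_{ji}+p_{ji}z_i)$ is a polynomial in $z$ with nonnegative coefficients, whose sum is $1-\lambda_j<1$. Expand $-\ln s_j=\sum_{r\ge1}(1-s_j)^r/r$ and reduce using $z_i^2=z_i$. All coefficients are finite and nonnegative. The prior contributes only terms of degree at most one. ∎

The next lemma locates the lowest and the highest level inside $\mu$. Put $k_0=\lceil2/\gamma\rceil$.

**Lemma 5** *For every $\eta\in(0,1)$ there are $n$, $k$ and $0<\varepsilon\le\eta$, depending only on $\gamma$ and $\eta$, with the following property. If $P$ is $\gamma$-regular, $m\ge k$ and $\mathcal I_k(P,\mu)<\varepsilon$, then there are events $E_0,E_1$ that depend only on $x_1,\dots,x_n$, have $\mu$-probability at least $\gamma/2$, and satisfy*

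$$\Big|\mathbb E_\mu[z_S\mid E_0]-\prod_{i\in S}(1-a_i)\Big|\le\eta,\qquad\Big|\mathbb E_\mu[z_S\mid E_1]-\prod_{i\in S}(1-b_i)\Big|\le\eta$$

*for every set $S$ of at most $k_0$ attributes.*

*Proof* Choose $n$ with $\zeta=e^{-\gamma^2n/2}\le\gamma\eta/8$. Put $k=n+k_0$ and $\varepsilon=2^{-n}\zeta$. Let $E_0$ be the event $\sum_{i\le n}(x_i-a_i)\le\gamma n/2$.

In the cause model, Hoeffding's inequality shows that $E_0$ differs from the event $\ell=1$ with probability at most $\zeta$. The event $E_0\cap\{z_S=1\}$ is a disjoint union of at most $2^n$ itemsets on at most $k$ attributes. Its $\mu$-probability is therefore within $2\zeta$ of $\pi_1\prod_{i\in S}(1-a_i)$.

Taking $S=\emptyset$ gives $\mu(E_0)\ge\gamma/2$. Dividing gives a conditional error of at most $8\zeta/\gamma\le\eta$. The same argument applies to $E_1=\{\sum_{i\le n}(b_i-x_i)\le\gamma n/2\}$. ∎

### B.2 A positive score leaves an interesting set

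Apply Lemma 5 with $\eta\le\gamma/4$, small in terms of $\gamma$ and $\delta$. Let $\mu_0,\mu_1$ be the conditional distributions given $E_0,E_1$, with expectations $\mathbb E_0,\mathbb E_1$. Put

$$a_i'=\mathbb E_0x_i,\qquad b_i'=\mathbb E_1x_i,\qquad\kappa_i=\frac{b_i'-a_i'}{1-a_i'}\in[\gamma/2,1).$$

We first show that for every nonempty $S$,

$$\mathbb E_0z_S-\mathbb E_1z_S\le\Big(\sum_{i\in S}\kappa_i\Big)\mathbb E_0z_S . \tag{6}$$

For singletons, equality holds by the definition of $\kappa_i$. For $|S|>k_0$, the sum of the $\kappa_i$ is at least 1, so Eq. 6 is immediate. For $2\le|S|\le k_0$, Lemma 5 gives

$$1-\frac{\mathbb E_1z_S}{\mathbb E_0z_S}=1-\prod_{i\in S}(1-\kappa_i)+O_\gamma(\eta)\le\sum_{i\in S}\kappa_i-\frac{\gamma^2}4+O_\gamma(\eta).$$

Here we used $1-\prod_{i\in S}(1-\kappa_i)\le\sum_{i\in S}\kappa_i-\kappa_j\kappa_{j'}$ for distinct $j,j'\in S$. Equation 6 follows for small $\eta$.

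Let $r_i$ be the probability under $\mu$ that $z_i=1$ given all other attributes. By Lemma 4, its log-odds are

$$\theta_i=v_i-\sum_{S\ni i,\;|S|\ge2}w_Sz_{S\setminus\{i\}} .$$

Since $w_S\ge0$ and Eq. 6 is an equality for singletons, we obtain

$$\mathbb E_0\ln\mu-\mathbb E_1\ln\mu\ge\sum_i\kappa_i\,\mathbb E_0[z_i\theta_i]. \tag{7}$$

For $e=0,1$ we have $H(\mu_e)+\mathbb E_e\ln\mu=\ln\mu(E_e)$. Subtracting these two identities and using Eq. 7 gives

$$H(\mu_0)+\sum_i\kappa_i\,\mathbb E_0[z_i\theta_i]\le H(\mu_1)+\ln\frac2\gamma\le\sum_ih(b_i')+\ln\frac2\gamma . \tag{8}$$

For $i>n$, the event $E_0$ does not involve $x_i$. So $r_i$ is also the conditional probability of $z_i=1$ under $\mu_0$. Hence $\mathbb E_0r_i=1-a_i'$ and $\mathbb E_0[z_i\theta_i]=\mathbb E_0[r_i\theta_i]$. By the chain rule, and because conditioning reduces entropy,

$$H(\mu_0)\ge\sum_{i>n}\mathbb E_0h(r_i).$$

For $i\le n$ a crude bound suffices. Since $r_i\le e^{\theta_i}$, we have $\mathbb E_\mu[z_i\max(-\theta_i,0)]\le1$. Therefore $\mathbb E_0[z_i\theta_i]\ge-2/\gamma$.

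Substituting into Eq. 8 yields

$$\sum_{i>n}\Big(\mathbb E_0\big[h(r_i)+\kappa_ir_i\theta_i\big]-h(b_i')\Big)\le n\Big(\ln2+\frac2\gamma\Big)+\ln\frac2\gamma . \tag{9}$$

By part 2 of Lemma 1, the $i$-th term on the left is at least $\mathrm{sc}(a_i',b_i')$.

The score is bounded and uniformly continuous on the compact set where $a\ge\gamma/2$, $b-a\ge\gamma/2$ and $b\le1-\gamma/2$. For small $\eta$ we thus have $\mathrm{sc}(a_i',b_i')\ge\mathrm{sc}(a_i,b_i)-\delta/2$. Equation 9 now gives

$$m\,\mathrm{sc}(P)\le\delta m/2+O_{\gamma,\delta}(1).$$

For large $m$ this contradicts $\mathrm{sc}(P)\ge\delta$, which proves Theorem 2. ∎

### B.3 Each node adds at most one symptom on average

Let $s=\prod_js_j$, and let $x^i$ be $x$ with coordinate $i$ set to 0. Pairing each record having $x_i=1$ with $x^i$ gives

$$\mu(x_i=1)-q_i=(1-q_i)\,\mathbb E_\mu\Big[1-\frac{s(x^i)}{s(x)}\Big]\le\sum_j\mathbb E_\mu\frac{s_j(x)-s_j(x^i)}{s_j(x)} .$$

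The difference $s_j(x)-s_j(x^i)$ is the probability that attribute $i$ triggers node $j$ and nothing else does. These events are disjoint for different $i$, so their probabilities sum to at most $s_j(x)$. Hence

$$\sum_i\big(\mu(x_i=1)-q_i\big)\le t . \tag{10}$$

Because $s$ is increasing, the probability of $x_i=1$ given any values of the other attributes is at least $q_i$. In particular, all terms in Eq. 10 are nonnegative.

Apply Lemma 5 with $\eta=\gamma^2/8$. For $i>n$ we get $q_i\le\mu(x_i=1\mid E_0)\le a_i+\eta$. On the other hand, $\mu(x_i=1)\ge P(x_i=1)-\varepsilon\ge a_i+\gamma^2-\eta$. Equation 10 gives $t\ge\frac34\gamma^2(m-n)$, which is at least $\gamma^2m/2$ when $m\ge3n$. This proves Theorem 4. ∎
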